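\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zb}{\bar z}
\newcommand{\zt}{\tilde z}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Near Bayes Optimality of the\\ Randomized Gradient Boosting Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Randomized Gradient Boosting Machine (RGBM) of Lu and Mazumder draws $t$ of the $p$ weak-learners at each iteration and uses the best of them. It was designed to save computation, but it was also seen to predict better than the fully greedy machine (GBM), and the explanation was left open. We give one for classification with the exponential loss. The weak-learners are binary or Gaussian with independent errors, and their strengths come from an arbitrary unknown symmetric distribution on $[-1/2,1/2]$. With a small learning rate and a suitable $t$, RGBM attains the exponent of the Bayes error up to a factor $O(\log p)$ and an additive $O(\log^3p)$. It needs no early stopping, and one held-out example suffices to tune $t$. For weak Gaussian features, a version of this guarantee survives arbitrarily strong low-rank correlations. We also show that subsampling is needed. In an open region of the rare and weak feature model, small-step GBM is no better than guessing at every iteration, while RGBM has error $\exp(-p^{c})$. In this region we find the sharp range of subsample sizes that succeed, and the error exponent of each.
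\end{abstract}

\section{Introduction}

The Gradient Boosting Machine (GBM)~\cite{friedman} builds a predictor by repeatedly adding the weak-learner that best fits the current pseudo-residual. Implementations such as XGBoost~\cite{xgboost} can restrict each search to a random subset of the features. Lu and Mazumder~\cite{lu} formalized this device as the Randomized Gradient Boosting Machine (RGBM) and proved convergence rates for its training loss.

Their experiments showed more than their theory. The best test error often came from a subsample size strictly between one and the size of the dictionary. They named the generalization ability of RGBM as an open problem, and they asked how many weak-learners should be subsampled. Rates for the training loss cannot settle these questions, since the guaranteed progress per iteration only improves as the subsample grows.

In this paper we answer both questions in two standard models of high-dimensional classification. The subsample size turns out to be a complete tuning parameter: whether the useful weak-learners are many or few, strong or faint, some choice of it brings RGBM within logarithmic factors of the error exponent of the best possible classifier. Below we describe the algorithm and the models.

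\subsection{Randomized Gradient Boosting Machine}

We observe $(x_i,y_i)\in\RR^p\times\{\pm1\}$ for $i\in[n]$, where $x_{ij}$ is the prediction of the $j$-th weak-learner on the $i$-th example. Put $z_i=y_ix_i$, let $Z$ be the matrix with rows $z_i$, and let $\zb=\frac1n\sum_iz_i$. A coefficient vector $\beta$ predicts the sign of $\ip{\beta}{x}$. We use the exponential loss
\[
L(\beta)=\frac1n\sum_{i=1}^ne^{-\ip{z_i}{\beta}} .
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} RGBM with subsample size $t$ and learning rate $\nu$

\smallskip
\textbf{Initialization.} Set $\beta^0=0$. For $m=0,1,\ldots$ do:

\quad(1) Let $w^m_i\propto e^{-\ip{z_i}{\beta^m}}$ be probability weights, and write $g^m=Z^Tw^m$.

\quad(2) Draw a uniformly random $t$-element set $J\subseteq[p]$.

\quad(3) Let $j_m$ maximize $|g^m_j|$ over $j\in J$, with ties going to the smallest index.

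\quad(4) Set $\nu_m=\nu$ (normalized rule) or $\nu_m=\nu L(\beta^m)$ (constant rule).

\quad(5) Set $\beta^{m+1}=\beta^m+\nu_m\,g^m_{j_m}e_{j_m}$.
\end{minipage}}
\end{center}

This is the coefficient-space form of RGBM with the Type~1 selection rule of~\cite{lu}. The choice $t=p$ gives GBM, and $t=1$ gives randomized coordinate descent. The constant rule is the constant step-size rule of~\cite{lu}. For $\pm1$-valued weak-learners, the normalized rule is a Newton step with shrinkage $\nu$. Our results hold for both rules. Put $b=\max\{1,\max_{i,j}|z_{ij}|\}$.

\begin{ass}\label{ass:rate}
The learning rate satisfies $\nu b^2\le\delta\,t/p$ for some $\delta\in(0,1)$.
\end{ass}

\subsection{Statistical Models}

The strengths $\mu_1,\ldots,\mu_p$ of the weak-learners are drawn independently from a symmetric distribution on $[-1/2,1/2]$, which we call the prior. The prior is otherwise arbitrary, may depend on $n$ and $p$, and is unknown to RGBM. Given $\mu$, the examples are independent. The label $y$ is uniform, and $z=yx$ is independent of $y$ and has independent coordinates of one of two types.

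\begin{itemize}
\item[]\textbf{[Model B]:} \emph{(Binary)} $z_j\in\{\pm1\}$ has mean $\mu_j$. The weak-learners are decision stumps on binary features, and $b=1$.
\item[]\textbf{[Model G]:} \emph{(Gaussian)} $z_j\sim\mathcal N(\mu_j,1)$. The weak-learners are the coordinates of a Gaussian mixture, and $b^2=O(\log p)$ with high probability.
\end{itemize}

We assume $\log p\le n\le p$ throughout. Let $R_\mu(\beta)=\PP(\ip{z}{\beta}\le0\mid\mu)$ be the error of a fixed $\beta$ on a new example. The \emph{test error} $R(\beta)$ is the mean of $R_\mu(\beta)$ given the training sample. The \emph{Bayes error} $R^*$ is the smallest test error of any classifier, linear or not, that knows the prior.

The posterior mean of $\mu_j$ depends only on $\zb_j$. We write it as $\eta_j=\eta(\zb_j)$. Our guarantees are stated in terms of
\begin{equation}\label{eq:S}
S_t=\sqrt{p/t}\;\,\EE_J\max_{j\in J}|\eta_j| .
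\end{equation}
The expectation in~\eqref{eq:S} is the ordered $\ell_1$ norm of~\cite{lu}, applied to $\eta$. It is the true strength of a typical selected weak-learner, and it increases with $t$. The factor $\sqrt{p/t}$ is the gain from averaging about $p/t$ different weak-learners, and it decreases with $t$.

\smallskip
\noindent\textbf{Example.} In Model G let $n=p^{0.2}$. Let a fraction $p^{-0.44}$ of the features have strength $\pm\sqrt{0.12\log p/n}$, and let the others be pure noise. Take $t=p^q$. By Theorem~\ref{thm:phase}, the test error of RGBM tends to $0$ when $q$ lies in an interval with endpoints near $0.084$ and $0.476$. It tends to $1/2$ when $q$ lies on either side of this interval. In particular, GBM and randomized coordinate descent both fail.

\subsection{Related Literature}

\textbf{Feature Subsampling:} Ensembles of least squares fits on random feature sets behave like ridge regression~\cite{lejeune,mentch}. The closest work on greedy selection is that of Chen, Klusowski, Tan and Yu~\cite{ckty}. For orthogonal designs, they show that ensembles of randomized forward selection reweight coefficients by rank and can have smaller prediction error than forward selection. Ma and Sun~\cite{ma} study the stability gained by feature bagging. The preprint~\cite{small} describes subsampling in linear boosting as an implicit ridge penalty, and reports a further gain when the signal is aligned with the coordinates. We know of no earlier result that compares subsampled boosting with the Bayes rule for every prior, or that gives a sharp threshold in the subsample size.

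\smallskip
\noindent\textbf{Margins and Interpolation:} GBM with small steps nearly maximizes the $\ell_1$ margin~\cite{rosset,telgarsky}. Gunasekar et al.~\cite{gunasekar} treat steepest descent in a general norm, and Section~\ref{sec:descent} adapts their argument to random steps. Liang and Sur~\cite{liang} find the test error of boosting when $p$ is proportional to $n$. The $\ell_2$ margin is analyzed for mixture models in~\cite{cao,chatterji}. Donhauser et al.~\cite{donhauser} show that norms between $\ell_1$ and $\ell_2$ can interpolate noisy data at better rates than either endpoint. The norm that arises here belongs to the family of Obozinski and Bach~\cite{obozinski}.

\smallskip
\noindent\textbf{Rare and Weak Features:} The limits of classification in this model are due to Donoho and Jin~\cite{dj08,dj09}, Jin~\cite{jin} and Ingster, Pouet and Tsybakov~\cite{ingster}; see also~\cite{fjy}. They are attained by procedures built for the model, such as Higher Criticism thresholding. Empirical Bayes classifiers~\cite{greenshtein} estimate $\eta$ directly. The boundary $r_0$ and the exponent $E$ in Section~\ref{sec:phase} come from this literature, where they describe thresholding rules. What is new is that they govern the iterates of boosting.

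\subsection{Contributions}

~~1. We prove that for every prior, RGBM with a suitable $t\in\{1,2,4,\ldots\}$ satisfies
\[
\log\frac1{R(\beta^m)}\ \ge\ \frac{c}{\log p}\log\frac1{R^*}-C\log^3p
\]
at all iterations with $L(\beta^m)\le1/e$ (Theorem~\ref{thm:main}). Such a $t$ can be found without knowing the prior (Corollary~\ref{cor:tune}).

~~2. For weak Gaussian features we extend this, with larger logarithmic factors, to data with up to $n^2/p$ unobserved common factors of any strength (Theorem~\ref{thm:factor}).

~~3. We exhibit a region of the rare and weak feature model in which GBM fails although classification is possible. There we determine which subsample sizes succeed and how well (Theorem~\ref{thm:phase}).

\smallskip
\noindent\textbf{Notation:} We write $\kappa=p/t$, and $\mathcal T$ for the set of powers of two in $[p]$. The probability simplex is $\Delta_n$, and $\bar\Phi$ is the standard normal tail. The letters $c,C$ denote positive absolute constants that may change from line to line, and $p$ is taken larger than such a constant. A variable $X$ has \emph{variance proxy} $\sigma^2$ if $\EE e^{s(X-\EE X)}\le e^{s^2\sigma^2/2}$ for all real $s$.

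\section{Steepest Descent in the Coefficient Space}\label{sec:descent}

This section holds for every dataset. We show that the expected step of RGBM is a steepest descent step in a norm determined by $t$. For $v\in\RR^p$, let $\hat\jmath(v)$ be the index that step (3) selects from $J$ when $g^m=v$.

\begin{mydef}
The \emph{subsampling norm} is $N_t(v)=\big(\kappa\,\EE_J\max_{j\in J}v_j^2\big)^{1/2}$, and $N_t^*$ is its dual. We put $\pi_j(v)=\kappa\,\PP_J(\hat\jmath(v)=j)$ and, for $v\ne0$, $D(v)=[\pi_j(v)v_j]_j/N_t(v)$. The \emph{margin} of the dataset is
\[
V_t=\min_{w\in\Delta_n}N_t(Z^Tw)=\max_{N_t^*(\beta)\le1}\ \min_i\ip{z_i}{\beta}.
\]
\end{mydef}

The two expressions for $V_t$ agree by the minimax theorem.

\begin{prop}\label{prop:norm}\
\begin{enumerate}
\item $0\le\pi_j(v)\le1$ and $\sum_j\pi_j(v)=\kappa$. Also $\sum_j\pi_j(v')v_j^2\le N_t(v)^2$ for all $v'$, with equality for $v'=v$.
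\item $\|v\|_2/\sqrt t\le N_t(v)\le\min\{\|v\|_2,\sqrt\kappa\|v\|_\infty\}$. Hence $\|\beta\|_2\le N_t^*(\beta)\le\sqrt t\|\beta\|_2$.
\item $\ip{v}{D(v)}=N_t(v)$ and $N_t^*(D(v))\le1$.
\end{enumerate}
\end{prop}

\begin{proof}
Part 1 follows from $\PP(j\in J)=1/\kappa$ and $v_{\hat\jmath(v')}^2\le\max_{j\in J}v_j^2$. For part 2, the maximum over $J$ lies between the average and the sum, and it is at most $\|v\|_\infty^2$. Part 3 follows from part 1 and the Cauchy--Schwarz inequality with weights $\pi(v)$.
\end{proof}

Put $\Lambda_m=-\log L(\beta^m)$. The next proposition describes all iterates at once.

\begin{prop}\label{prop:path}
Fix the data, a number $V\in(0,V_t]$, a vector $v\in\RR^p$ and $\omega\in(0,1/10]$. With probability at least $1-3\nu b^2/\omega^2$ over the random subsets, the following holds. For every $m$ with $\Lambda_m\ge1$, the rescaled iterate $u=V\beta^m/\Lambda_m$ satisfies:
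\begin{enumerate}
\item[(a)] $\ip{\zb}{u}\ge V$ and $\min_i\ip{z_i}{u}\ge V(1-\Lambda_m^{-1}\log n)$;
\item[(b)] $\|u\|_1\le(1+7\omega)\sqrt\kappa$;
\item[(c)] there is $\bar u=\sum_{k<m}c_kD(g^k)$, with $c_k\ge0$ and $\sum_kc_k\le1+7\omega$, such that
\[
\|u-\bar u\|_2\le6\omega V,\qquad|\ip{v}{u-\bar u}|\le6\omega V\|v\|_\infty .
\]
\end{enumerate}
Moreover, $\Lambda_m\ge1$ for $m\ge6\kappa/(\nu V^2)$, and under the normalized rule $\Lambda_m\ge m\nu V^2/(2\kappa)$ for these $m$. If $t=p$, then (a)--(c) hold for all $m\ge1$.
\end{prop}

\begin{proof}
We may assume $\nu b^2\le\omega^2$. Jensen's inequality gives $\ip{\zb}{\beta^m}\ge\Lambda_m$, and $e^{-\ip{z_i}{\beta^m}}\le nL(\beta^m)$ for each $i$. This proves (a). Define
\[
Q_m=\sum_{k<m}\nu_k(g^k_{j_k})^2,\qquad A_m=\sum_{k<m}\frac{\nu_kN_t(g^k)^2}{\kappa},\qquad\bar\beta^m=\sum_{k<m}\frac{\nu_kN_t(g^k)}{\kappa}D(g^k).
\]
The function $-\log L$ has gradient $g^k$ at $\beta^k$, and its second derivative along a coordinate lies in $[-b^2,0]$. By induction, $L(\beta^m)$ is nonincreasing, $\nu_m\le\nu$, and
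\begin{equation}\label{eq:descent}
Q_m\le\Lambda_m/(1-\nu b^2/2)\le(1+\omega)\Lambda_m .
\end{equation}

The processes $Q_m-A_m$, $\beta^m-\bar\beta^m$ and (for $v\neq0$) $\ip{v}{\beta^m-\bar\beta^m}/\|v\|_\infty$ are martingales. Since $|g^k_j|\le b$, each has increments $d_k$ with conditional second moment at most $\nu b^2(A_{k+1}-A_k)$. We argue as in the H\'ajek--R\'enyi inequality. The number $A_{k+1}$ is known before the $k$-th subset is drawn. Thus $Y_m=\sum_{k<m}d_k/(1+A_{k+1})$ is a martingale, and
\[
\EE\|Y_m\|_2^2\le\nu b^2\,\EE\sum_{k<m}\frac{A_{k+1}-A_k}{(1+A_{k+1})^2}\le\nu b^2 .
\]
By Doob's inequality, $\sup_m\|Y_m\|_2\le\omega$ except with probability $\nu b^2/\omega^2$. Summation by parts then gives $\|\sum_{k<m}d_k\|_2\le2\omega(1+A_m)$ for all $m$. Assume this for all three martingales.

The first martingale and~\eqref{eq:descent} give
\begin{equation}\label{eq:A}
A_m\le\frac{Q_m+2\omega}{1-2\omega}\le(1+7\omega)\max\{\Lambda_m,1\}.
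\end{equation}
Let $\Lambda_m\ge1$, so that $1+A_m\le3\Lambda_m$. Put $\bar u=V\bar\beta^m/\Lambda_m$. Since $V\le N_t(g^k)$, its coefficients sum to at most $A_m/\Lambda_m$, and (c) follows. The same inequality gives $\sum_{k<m}\nu_k\le\kappa A_m/V^2$. Hence $\|\beta^m\|_1\le(Q_m\sum_{k<m}\nu_k)^{1/2}\le\sqrt{\kappa Q_mA_m}/V$, which proves (b).

While $\Lambda_k<1$ we have $\nu_k\ge\nu/e$. So the bound on $\sum_k\nu_k$ and~\eqref{eq:A} also give the claims on the growth of $\Lambda_m$. If $t=p$, the martingales vanish and $A_m=Q_m$, so the condition $\Lambda_m\ge1$ is not needed.
\end{proof}

Parts (a) and (c) say that RGBM with small steps nearly maximizes the margin in the norm $N_t^*$. This is the $\ell_1$ norm for $t=p$ and the $\ell_2$ norm for $t=1$.

\section{Machinery: Margins and Posterior Means}\label{sec:machinery}

We now work in Model B or G. The plan is as follows. The margin is almost $N_t(\zb)$, so the iterates nearly maximize $\ip{\zb}{\cdot}$ over the unit ball of $N_t^*$. Subtracting a small multiple of $\eta$ from $\zb$ lowers this maximum. Hence the iterates must correlate with $\eta$.

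\subsection{The Margin}

\begin{prop}\label{prop:margin}
With probability at least $1-1/p$, we have $N_t(\zb)-\sqrt{6\log p}\le V_t\le N_t(\zb)$ for all $t\in[p]$.
\end{prop}

\begin{proof}
Uniform weights give the upper bound. For the lower bound, condition on $\mu$ and on $\zb\ne0$. The columns of $Z$ remain independent. By exchangeability $z_{ij}$ has conditional mean $\zb_j$, and in both models it has variance proxy $1$. The vector $D(\zb)$ is fixed by the conditioning, and $\|D(\zb)\|_2\le N_t^*(D(\zb))\le1$. Thus $\ip{z_i}{D(\zb)}\ge N_t(\zb)-\sqrt{6\log p}$ except with probability $p^{-3}$. Take a union bound over $i$ and $t$.
\end{proof}

\subsection{The Posterior Mean}

\begin{prop}\label{prop:post}
Let $\varepsilon=c_0/\log p$ for a small absolute constant $c_0$, and let $v=\zb-\varepsilon\eta$. With probability at least $1-C/p$, we have $\|v\|_\infty\le\|\zb\|_\infty\le3$ and, for all $t\in[p]$,
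\[
N_t(\zb)\ge c\max\{S_t,\sqrt{\kappa/n}\},\qquad N_t(v)\le N_t(\zb)-c\,\varepsilon S_t .
\]
\end{prop}

\begin{proof}
Given $\mu_j$, the variable $\zb_j$ has mean $\mu_j$ and variance proxy $1/n$. As $n\ge\log p$, this gives $\|\zb\|_\infty\le3$ except with probability $2/p$. It also gives
\begin{equation}\label{eq:psi2}
\EE\exp\big(n(\zb_j-\mu_j)^2/4\big)\le\sqrt2 .
\end{equation}

\emph{Step 1: $\eta$ is Lipschitz on the observed values.} For Gaussian data, bounds of this kind appear in~\cite{jiang}. Let $P_a$ be the posterior of $\mu_j$ given $\zb_j=a$. Then $dP_a/dP_{a'}\propto\exp(n(a-a')\theta(\mu_j))$, where $\theta$ is the identity in Model G and $\operatorname{artanh}$ in Model B. So $P_a$ increases stochastically with $a$, and the function $\eta$ is nondecreasing. It is odd because the prior is symmetric.

By~\eqref{eq:psi2} and Markov's inequality, except with probability $2/p$ we have $\EE[\exp(n(\zb_j-\mu_j)^2/4)\mid\zb_j]\le p^2$ for all $j$. Jensen's inequality then gives $\EE[\exp(n(\zb_j-\mu_j)^2/(8\log p))\mid\zb_j]\le e$. Thus $P_a$ has variance proxy $\sigma^2=C\log p/n$ for each $a\in\{\pm\zb_j:j\in[p]\}$.

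Take two such values $a>a'$, and put $d=\eta(a)-\eta(a')$. The variational formula for relative entropy gives $d^2\le2\sigma^2\,\mathrm{KL}(P_a\|P_{a'})$. On the other hand,
\[
\mathrm{KL}(P_a\|P_{a'})+\mathrm{KL}(P_{a'}\|P_a)=n(a-a')\Big(\int\theta\,dP_a-\int\theta\,dP_{a'}\Big)\le\tfrac43\,n(a-a')\,d,
\]
because $\frac43s-\theta(s)$ is nondecreasing on $[-1/2,1/2]$. Hence $d\le C(a-a')\log p$.

For small $c_0$, the odd map $a\mapsto a-\varepsilon\eta(a)$ is therefore strictly increasing on these values. So $\varepsilon|\eta_j|\le|\zb_j|$, $|v_j|=|\zb_j|-\varepsilon|\eta_j|$ and $\pi(v)=\pi(\zb)$. Put $X=\max_{j\in J}|\zb_j|$ and $Y=\eta(X)=\max_{j\in J}|\eta_j|$. Then $N_t(\zb)^2-N_t(v)^2\ge\varepsilon\kappa\,\EE_JXY$, and so
\begin{equation}\label{eq:drop}
N_t(\zb)-N_t(v)\ge\frac{\varepsilon\sqrt\kappa}{2}\cdot\frac{\EE_JXY}{(\EE_JX^2)^{1/2}} .
\end{equation}

\emph{Step 2: $\EE_J(X-Y)^2\le C_1^2(\EE_JX)^2$ for an absolute constant $C_1$.} The variables $W_j=\exp(n(\zb_j-\eta_j)^2/8)$ are independent, and $\EE W_j^2\le\sqrt2$ by~\eqref{eq:psi2} and conditional Jensen. By Chebyshev's inequality, their average is at most $3$ except with probability $C/p$. Then for all $t$,
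\[
\EE_J(X-Y)^2\le\frac8n\log\EE_J\sum_{j\in J}W_j\le\frac{8\log(3t)}{n}.
\]
Next, for $0\le s\le c$ we have $\PP(|\zb_j|\ge s)\ge c\,e^{-Cns^2}$. Indeed, symmetry and stochastic monotonicity reduce this to the upper tail at $\mu_j=0$, where it is the standard lower bound for Gaussian and Rademacher averages~\cite{montgomery}. So for a small $c_1$, each $j$ satisfies $|\zb_j|\ge c_1\sqrt{\log(3t)/n}$ with probability at least $c/\sqrt t$. By Chernoff's bound, except with probability $pe^{-c\sqrt p}$ there are at least $cp/\sqrt t$ such indices for every $t$. The set $J$ contains one of them with probability at least $c$. Thus $\EE_JX\ge c\sqrt{\log(3t)/n}$, which proves the claim.

\emph{Step 3.} Step 2 gives $\EE_JY\le(1+C_1)\EE_JX$. Together with $N_t(\zb)\ge\sqrt\kappa\,\EE_JX$, this proves the lower bounds on $N_t(\zb)$. Also
\[
\EE_JX^2\le\EE_JXY+C_1(\EE_JX^2)^{1/2}\,\EE_JX,
\]
so that $(\EE_JX^2)^{1/2}\le(\EE_JXY)^{1/2}+C_1\EE_JX$. Since $Y$ is a nondecreasing function of $X$, we have $\EE_JXY\ge\EE_JX\,\EE_JY$. The map $s\mapsto s/(\sqrt s+C_1\EE_JX)$ is increasing, and therefore
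\[
\frac{\EE_JXY}{(\EE_JX^2)^{1/2}}\ge\frac{\EE_JX\,\EE_JY}{(\EE_JX\,\EE_JY)^{1/2}+C_1\EE_JX}\ge c\,\EE_JY .
\]
Substituting this in~\eqref{eq:drop} completes the proof.
\end{proof}

\subsection{The Bayes Error}

\begin{prop}\label{prop:bayes}
For every training sample:
\begin{enumerate}
\item $R(\beta)\le\exp\big(-\frac25\ip{\eta}{\beta}^2/\|\beta\|_2^2\big)$ whenever $\ip{\eta}{\beta}>0$;
\item $R^*\ge\frac14\exp(-C\|\eta\|_2^2)$;
\item $\|\eta\|_2^2\le C\log p\cdot\max_{t\in\mathcal T}S_t^2$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Given the training sample, the coordinates of a new $z$ are independent, with means $\eta_j$ and variance proxy $5/4$.

2. Let $f_j$ be the conditional density of $z_j$. The two classes have densities $\prod_jf_j(x_j)$ and $\prod_jf_j(-x_j)$. Le Cam's inequality gives $R^*\ge\frac14\prod_jB_j^2$, where $B_j=\int\sqrt{f_j(x)f_j(-x)}$. It suffices to show $B_j\ge e^{-C\eta_j^2}$. In Model B this holds because $B_j=(1-\eta_j^2)^{1/2}$.

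In Model G, $f_j(x)=\phi(x)\EE[e^{\mu_jx-\mu_j^2/2}\mid\zb_j]$, where $\phi$ is the normal density. By Cauchy--Schwarz, $B_j\ge e^{-1/8}$. Write $f_j=f^{e}+f^{o}$ for its even and odd parts, so that $f^{e}\ge e^{-1/8}\phi$. Given $|\mu_j|=a$, the sign of $\mu_j$ has posterior mean $\tanh(na\zb_j)$, and the sign of this number does not depend on $a$. Since $\sinh(a|x|)\le a|x|e^{|x|/2}$, we get $|f^{o}(x)|\le|\eta_j|\,|x|e^{|x|/2}\phi(x)$. Hence
\[
B_j=\int\sqrt{(f^{e})^2-(f^{o})^2}\ge1-\int(f^{o})^2/f^{e}\ge1-C\eta_j^2 .
\]
The two lower bounds on $B_j$ together give the claim.

3. Let $|\eta|_{(i)}$ be the $i$-th largest of the $|\eta_j|$. Choose $t\in\mathcal T$ with $t\le p/i<2t$. Then $J$ contains one of the top $i$ indices with probability at least $1-e^{-1/2}$, so $S_t\ge c\sqrt i\,|\eta|_{(i)}$. Now sum $|\eta|_{(i)}^2\le C\max_{t\in\mathcal T}S_t^2/i$ over $i$.
\end{proof}

\section{Statistical Guarantees for RGBM}

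\subsection{Statistical Guarantees: Independent Errors}

\begin{thm}\label{thm:main}
Consider RGBM in Model B or G under Assumption~\ref{ass:rate}, where $t$ may depend on the training sample. With probability at least $1-C\delta-C/p$, every iterate with $L(\beta^m)\le1/e$ satisfies
\begin{equation}\label{eq:main1}
\log\frac1{R(\beta^m)}\ge c\,S_t^2-C\log^3p .
\end{equation}
In particular, if $t$ maximizes $S_t$ over $\mathcal T$, then every such iterate satisfies
\begin{equation}\label{eq:main2}
\log\frac1{R(\beta^m)}\ge\frac{c}{\log p}\log\frac1{R^*}-C\log^3p .
\end{equation}
Whenever the right side of~\eqref{eq:main1} is positive, $L(\beta^m)\le1/e$ for all $m\ge Cn/\nu$.
\end{thm}

The constants do not depend on the prior. There is no upper limit on $m$, so the guarantee continues after the training error reaches zero. The maximizer of $S_t$ does depend on the prior, but it can be replaced by a choice made from data.

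\begin{cor}\label{cor:tune}
Run RGBM under Assumption~\ref{ass:rate} for each $t\in\mathcal T$. Stop each run at an iterate with $L\le1/e$, by any rule based on the training sample and the random subsets. Given one more example $(x_0,y_0)$, let $\hat\beta$ be the output with the largest value of $y_0\ip{x_0}{\beta}/\|\beta\|_2$. With probability at least $1-C\delta-C/p$, the bound~\eqref{eq:main2} holds with $R_\mu(\hat\beta)$ in place of $R(\beta^m)$.
\end{cor}

\begin{rem}
With the largest learning rate allowed by Assumption~\ref{ass:rate}, the first $Cn/\nu$ iterations evaluate $Cnpb^2/\delta$ weak-learners. This count is the same for every $t$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a training sample for which Propositions~\ref{prop:margin} and~\ref{prop:post} hold. We may assume $S_t\ge C_2\log^{3/2}p$ for a large constant $C_2$, since otherwise the right side of~\eqref{eq:main1} is not positive. Then $V_t\ge N_t(\zb)/2\ge c\sqrt{\kappa/n}$.

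Apply Proposition~\ref{prop:path} with $V=V_t$, $v=\zb-\varepsilon\eta$ and $\omega=1/(10\sqrt\kappa)$. It fails with probability at most $300\delta$, and it gives the claim on the number of iterations. Let $u$ be a rescaled iterate with $\Lambda_m\ge1$. Both $V$ and $N_t(v)$ are at most $3\sqrt\kappa$. So part (c) and Proposition~\ref{prop:norm} give
\[
\|u\|_2\le C,\qquad\ip{v}{u}\le(1+7\omega)N_t(v)+18\omega V\le N_t(v)+C .
\]
By part (a) and Propositions~\ref{prop:margin} and~\ref{prop:post},
\[
\varepsilon\ip{\eta}{u}=\ip{\zb}{u}-\ip{v}{u}\ge N_t(\zb)-N_t(v)-C\sqrt{\log p}\ge c\,\varepsilon S_t-C\sqrt{\log p}.
\]
As $\varepsilon=c_0/\log p$ and $C_2$ is large, we conclude that
\begin{equation}\label{eq:snr}
\ip{\eta}{\beta^m}/\|\beta^m\|_2\ge c\,S_t .
\end{equation}
Part 1 of Proposition~\ref{prop:bayes} now gives~\eqref{eq:main1}. Parts 2 and 3 give~\eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tune}]
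Condition on the training sample and the random subsets. Except with probability $C/p$, each of the $|\mathcal T|$ outputs $\beta$ satisfies
\[
|\ip{y_0x_0-\eta}{\beta}|\le C\sqrt{\log p}\,\|\beta\|_2,\qquad R_\mu(\beta)\le p^2R(\beta),
\]
by the sub-Gaussian tail bound and Markov's inequality. We may assume $\max_{t\in\mathcal T}S_t\ge C_2\log^{3/2}p$. Then~\eqref{eq:snr} for the maximizing $t$ gives $\ip{\eta}{\hat\beta}/\|\hat\beta\|_2\ge c\max_{t\in\mathcal T}S_t$. Apply Proposition~\ref{prop:bayes}.
\end{proof}

\subsection{Statistical Guarantees: Correlated Errors}

We now add unobserved common factors to Model G:
\begin{equation}\label{eq:factor}
z_i=\mu+Fh_i+\xi_i,\qquad h_i\sim\mathcal N(0,I_k),\quad\xi_i\sim\mathcal N(0,I_p),
\end{equation}
where all $h_i$ and $\xi_i$ are independent. The loadings $F\in\RR^{p\times k}$ are fixed, arbitrary and unknown to RGBM. If they are large, they dictate the ranking of the marginal correlations $\zb_j$. The reweighting of examples in boosting removes their effect.

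Let $\zt=\mu+\frac1n\sum_i\xi_i$ be the factor-free sample mean. In this subsection $\eta$ and $S_t$ are computed from $\zt$. The errors $R$ and $R^*$ are conditional on the training sample and on $h_1,\ldots,h_n$. Thus the Bayes rule knows the loadings and the training scores as well as the prior.

\begin{thm}\label{thm:factor}
In model~\eqref{eq:factor}, suppose that $|\mu_j|\le\sqrt{2\log p/n}$ almost surely. Fix $t$ with $k\le n^2t/p$, and let $\nu b^2\le p^{-5}$. With probability at least $1-C/\log^2p$, every iterate with $\Lambda_m\ge p^2$ satisfies
\[
\log\frac1{R(\beta^m)}\ge\frac{c\,S_t^2}{\log^{10}p}-C\log^2p .
\]
If $k\le n^2/p$, then with probability at least $1-C/\log p$ there is $t\in\mathcal T$ for which every such iterate satisfies
\[
\log\frac1{R(\beta^m)}\ge\frac{c}{\log^{11}p}\log\frac1{R^*}-C\log^2p .
\]
\end{thm}

When the first bound is nontrivial, the normalized rule reaches $\Lambda_m\ge p^2$ in $O(np^2/\nu)$ iterations. We have not tried to optimize the exponents.

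We use the following consequence of Gordon's inequality~\cite{gordon} and Gaussian concentration. Let $\Gamma$ be a $d\times l$ standard Gaussian matrix, let $\gamma\sim\mathcal N(0,I_d)$, and let $|\cdot|$ be a seminorm on $\RR^d$ with $|\cdot|\le\|\cdot\|_2$. Then with probability at least $1-2e^{-a^2/2}$,
\begin{equation}\label{eq:gordon}
\EE|\gamma|-\sqrt l-a\le|\Gamma e|\le\EE|\gamma|+\sqrt l+a\qquad\text{for all unit vectors }e\in\RR^l .
\end{equation}

\begin{prop}\label{prop:factor}
In the setting of Theorem~\ref{thm:factor}, suppose $\kappa\ge n\log^4p$, and put $s=\sqrt{n/\kappa}\,\log^2p\le1$. With probability at least $1-C/\log^2p$:
\begin{enumerate}
\item[(a)] $V_t\ge N_t(\zt)/2$ and $V_t\ge N_t(\zt)-Cs\log p$;
\item[(b)] the mean $\bar h$ of the $h_i$ satisfies $\|\bar h\|_2\le1$, and for every $a\in\RR^k$ with $\|a\|_2\le cs$ there is $w\in\Delta_n$ with $N_t(Z^Tw-Fa)\le N_t(\zt)+Cs\log^5p$.
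\end{enumerate}
\end{prop}

\begin{proof}
Each event used below fails with probability $O(\log^{-2}p)$. Note that $k\le n^2/\kappa\le n/\log^4p$. We have $\|\zt\|_\infty^2\le C\log p/n$. With Proposition~\ref{prop:post}, applied to $\zt$, this gives
\[
c\,\kappa/n\le N_t(\zt)^2\le C\kappa\log p/n .
\]
Let $H$ and $\Xi$ have rows $h_i$ and $\xi_i$. For $w=\one/n+d$ with $d\perp\one$,
\begin{equation}\label{eq:split}
Z^Tw=\zt+F(\bar h+H^Td)+\Xi^Td .
\end{equation}
In an orthonormal basis of $\one^\perp$, the map $d\mapsto\Xi^Td$ is a $p\times(n-1)$ standard Gaussian matrix $\Gamma$, independent of $\zt$.

(a) Let $\Pi=\operatorname{diag}(\pi(\zt))$. Let $P$ project onto the orthogonal complement of the range of $\Pi^{1/2}F$, and put $M=P\Pi^{1/2}$. Then $MF=0$, $\|M\|_{\rm op}\le1$ and $\|M\|_F^2\ge\kappa-k$. By part 1 of Proposition~\ref{prop:norm} and~\eqref{eq:split},
\[
V_t^2\ge\min_{e\in\RR^{n-1}}\|M\zt+M\Gamma e\|_2^2\ge\|M\zt\|_2^2-\frac{\|\Gamma^TM^TM\zt\|_2^2}{\sigma_{\min}(M\Gamma)^2}.
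\]
By~\eqref{eq:gordon}, the denominator is at least $\kappa/4$ and the numerator is at most $CnN_t(\zt)^2$. So the fraction is at most $C\log p$.

Given the absolute values $|\zt_j|$, the matrices $\Pi$ and $P$ are fixed, and the signs of the $\zt_j$ are independent and uniform. So the quantity $N_t(\zt)^2-\|M\zt\|_2^2=\|(I-P)\Pi^{1/2}\zt\|_2^2$ has conditional mean at most $k\|\zt\|_\infty^2\le C\log p$. By Markov's inequality, $V_t^2\ge N_t(\zt)^2-C\log^3p$. Both claims follow from $N_t(\zt)^2\ge c\kappa/n\ge c\log^4p$.

(b) Consider the convex set $\{H^Td:d\perp\one,\ \|d\|_\infty\le s/n\}$. Taking $d_{2i}=-d_{2i-1}=\pm s/n$ shows that its support function at a unit vector $e$ is at least
\[
\frac sn\sum_{i\le n/2}|\ip{h_{2i}-h_{2i-1}}{e}| .
\]
Apply~\eqref{eq:gordon} to a multiple of the $\ell_1$ norm. Since $k=o(n)$, the last display is at least $2cs$ for all $e$. So the set contains the ball of radius $2cs$. By Markov's inequality, $\|\bar h\|_2\le\sqrt{k/n}\,\log p\le s/\log p\le cs$. Hence for $\|a\|_2\le cs$ there is $w=\one/n+d\in\Delta_n$ with $\bar h+H^Td=a$ and $\|d\|_2\le\rho:=s/\sqrt n$. By~\eqref{eq:split}, $Z^Tw-Fa=\zt+\Xi^Td$.

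It remains to bound $N_t(\zt+\Xi^Td)$ uniformly in $d$. Put $\psi(\rho)=\EE_\gamma N_t(\zt+\rho\gamma)-N_t(\zt)$. This function is convex and even, so it is nonnegative and nondecreasing for $\rho\ge0$. The vector $\zt+\rho\gamma$ has the law of $\mu+(1/n+\rho^2)^{1/2}\gamma$. By the triangle inequality,
\[
\EE\psi(\rho)\le\big((1/n+\rho^2)^{1/2}-n^{-1/2}\big)\EE N_t(\gamma)\le Cs^2\sqrt{\kappa\log p/n}=Cs\log^{5/2}p .
\]
So $\psi(\rho)\le Cs\log^5p$ by Markov's inequality. Take a $(\rho/p)$-net of the ball $\{d\perp\one:\|d\|_2\le\rho\}$ with at most $(3p)^n$ points. For each of them, $N_t(\zt+\Xi^Td)$ is a $\rho$-Lipschitz function of $\Gamma$. Gaussian concentration, a union bound and $\|\Gamma\|_{\rm op}\le C\sqrt p$ give, on the whole ball,
\[
N_t(\zt+\Xi^Td)\le N_t(\zt)+\psi(\rho)+C\rho\sqrt{n\log p}\le N_t(\zt)+Cs\log^5p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
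We have $S_t^2\le2\kappa\log p/n$. So the first bound is trivial unless $\kappa\ge n\log^4p$, which we assume. Apply Proposition~\ref{prop:path} with $V=\min\{V_t,N_t(\zt)\}\le3\sqrt\kappa$ and $\omega=p^{-2}$. Using $N_t^*\le\sqrt t\,\|\cdot\|_2$, every rescaled iterate with $\Lambda_m\ge p^2$ satisfies
\[
N_t^*(u)\le1+Cp^{-3/2},\qquad\min_i\ip{z_i}{u}\ge V-1/p .
\]
Take $a$ and $w$ as in Proposition~\ref{prop:factor}(b). Since $s\ge p^{-1/2}$, that proposition gives
\[
\ip{a}{F^Tu}\ge\ip{Z^Tw}{u}-N_t^*(u)\,N_t(Z^Tw-Fa)\ge-Cs\log^5p .
\]
This holds for all $\|a\|_2\le cs$, so $\|F^Tu\|_2\le C\log^5p$. It follows that
\[
\ip{\zt}{u}=\ip{\zb}{u}-\ip{\bar h}{F^Tu}\ge N_t(\zt)-C\log^5p .
\]
Proposition~\ref{prop:post} gives $\ip{\zt-\varepsilon\eta}{u}\le N_t(\zt)-c\,\varepsilon S_t+1$. Subtracting, we find $\ip{\eta}{u}\ge cS_t-C\log^6p$.

For a new example, $\ip{z}{u}$ has conditional mean $\ip{\eta}{u}$ and variance proxy $\frac54\|u\|_2^2+\|F^Tu\|_2^2\le C\log^{10}p$. This proves the first bound. Adding factor noise to the new example cannot lower the Bayes error, so part 2 of Proposition~\ref{prop:bayes} still holds. The second bound follows from parts 2 and 3 and a union bound over $\mathcal T$.
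\end{proof}

\section{Choosing the Subsample Size: Rare and Weak Features}\label{sec:phase}

We return to Model G and show that intermediate subsample sizes cannot be dispensed with. Fix $\alpha\in(0,1)$, $\lambda\in(\alpha/2,3\alpha/4)$ and $r>0$. Let $p\to\infty$ with $n=p^{1-\alpha+o(1)}$. Under the prior, $\mu_j=0$ with probability $1-p^{-\lambda}$, and otherwise $\mu_j=\pm\tau/\sqrt n$ with $\tau=\sqrt{2r\log p}$. Put
\[
r_0=\lambda-\alpha/2,\qquad r_1=\big(\sqrt\alpha-\sqrt{\alpha-\lambda}\big)^2,\qquad E(q)=\alpha-2\lambda+q-2(\sqrt q-\sqrt r)_+^2 .
\]
Then $0<r_0<r_1<\alpha/4$. The value $r_0$ is the boundary below which no classifier beats guessing~\cite{fjy,ingster,jin}. We assume $r<r_1$ from now on. For all $q\ge0$,
\begin{equation}\label{eq:E}
E(q)\ge\alpha-2\lambda+2r-(\sqrt q-2\sqrt r)^2,\qquad\text{with equality for }q\ge r .
\end{equation}
Thus $E$ increases up to $q=4r<\alpha$, where it equals $2(r-r_0)$, and decreases afterwards. We have $E(0)<0$, and $r<r_1$ gives $E(\alpha)<0$.

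\begin{thm}\label{thm:phase}
Let $t=p^{q+o(1)}$ with $q\in[0,1]$, and let Assumption~\ref{ass:rate} hold with $\delta\to0$. With probability tending to one:
\begin{enumerate}
\item[(a)] If $E(q)>0$, then $R(\beta^m)=\exp(-p^{E(q)+o(1)})$, uniformly over the iterates with $L(\beta^m)\le1/e$.
\item[(b)] If $E(q)<0$, then $R(\beta^m)=\frac12+o(1)$, uniformly over these iterates. For GBM this holds uniformly over all $m\ge1$.
\item[(c)] $R(\beta)=\frac12+o(1)$, uniformly over all $\beta\ne0$ with at most $np^{o(1)}$ nonzero coefficients.
\end{enumerate}
\end{thm}

So for $r_0<r<r_1$, GBM fails however it is stopped, and RGBM succeeds on an interval of exponents $q$ around $4r$. The best size is $t=p^{4r}=e^{2\tau^2}$. It depends only on the expected $z$-score $\tau$ of a useful weak-learner. As $r$ decreases to $r_0$, the interval shrinks to the point $4r_0$, and $\lambda$ can place this point anywhere in $(0,\alpha)$. Hence no finite list of exponents $q$ is adequate for all priors.

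\begin{rem}
Part (c) covers the first $np^{o(1)}$ iterations under any step-size rule. It also shows that some restriction like Assumption~\ref{ass:rate} is needed in Theorem~\ref{thm:main}. Suppose $\nu=p^{-o(1)}$ and $\nu b^2\to0$. By Proposition~\ref{prop:path} and~\eqref{eq:Vlow} below, the loss reaches $1/e$ within $np^{o(1)}$ iterations. At that moment the test error is near $1/2$, whatever the value of $t$.
\end{rem}

In the rest of this section, $A\lesssim B$ means $A\le p^{o(1)}B$, and $A\approx B$ means that both directions hold. All statements hold with probability tending to one. The next proposition collects tail computations of the kind used in~\cite{dj09}.

\begin{prop}\label{prop:tails}
Fix $x\in[0,\alpha]$ and let $T_x=\{j:|\zb_j|\ge\sqrt{2x\log p/n}\}$. Write $\eta=\eta^++\eta^-$, where $\eta^+$ is supported on $T_x$ and $\eta^-$ on its complement. Then $|T_x|\approx p^{1-x}$ and
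\[
p^{1-x}\|\eta^-\|_\infty^2\lesssim p^{E(x)},\qquad\|\eta^+\|_2^2\lesssim p^{\alpha-2\lambda+2r-(\sqrt x-2\sqrt r)_+^2},\qquad\|\eta^+\|_1^2\lesssim p^{1-x+E(x)} .
\]
If $E(x)>0$, then $\|\eta^+\|_1^2\approx p^{1-x+E(x)}$.
\end{prop}

\begin{proof}
Put $a=\sqrt{2x\log p}$. We have $\PP(j\in T_x)\approx p^{-x}+p^{-\lambda-(\sqrt x-\sqrt r)_+^2}$. The first term dominates, because $x-(\sqrt x-\sqrt r)_+^2$ increases with $x$ and is less than $\lambda$ at $x=\alpha$. Binomial concentration gives $|T_x|\approx p^{1-x}$.

The variable $\zeta=\sqrt n\,\zb_j$ has density $G(\zeta)\phi(\zeta)$, where $G(\zeta)=1-p^{-\lambda}+p^{-\lambda}e^{-\tau^2/2}\cosh(\tau\zeta)\ge1/2$. Moreover,
\[
\eta_j=\frac{\tau}{\sqrt n}\cdot\frac{p^{-\lambda}e^{-\tau^2/2}\sinh(\tau\zeta)}{G(\zeta)} .
\]
For $|\zeta|\le a$ this gives $|\eta_j|\lesssim n^{-1/2}p^{-\lambda-r+2\sqrt{xr}}$, and the first bound follows from~\eqref{eq:E}. Next,
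\[
\EE\|\eta^+\|_2^2\lesssim\frac{p^{1-2\lambda}}{n}\int_a^\infty e^{2\tau\zeta-\tau^2}\phi(\zeta)\,d\zeta=\frac{p^{1-2\lambda+2r}}{n}\,\bar\Phi(a-2\tau),
\]
\[
\EE\|\eta^+\|_1=\frac{\tau p^{1-\lambda}}{\sqrt n}\big(\bar\Phi(a-\tau)-\bar\Phi(a+\tau)\big)\approx p^{(1-x+E(x))/2}.
\]
Markov's inequality gives the other two upper bounds. If $E(x)>0$, the last mean tends to infinity. The summands $|\eta^+_j|$ are independent and bounded, so the sum concentrates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\emph{Step 1: the upper bound on the error in (a).} Here $q<\alpha$ and $|T_q|\approx\kappa$. Let $j$ have rank $i\le\lceil\kappa/2\rceil$ in the order of the $|\zb_j|$. Given $j\in J$, a better index lies in $J$ with probability at most $(i-1)/\kappa\le1/2$. So $\pi_j(\zb)\ge1/2$, and
\[
S_t\ge\frac1{2\sqrt\kappa}\sum_{i\le\lceil\kappa/2\rceil}|\eta|_{(i)}\gtrsim\frac{\|\eta^+\|_1}{\sqrt\kappa}\approx p^{E(q)/2},
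\]
by Proposition~\ref{prop:tails} with $x=q$. Now apply Theorem~\ref{thm:main}.

\emph{Step 2: the margin.} From now on $q$ is arbitrary and $x=\min\{q,\alpha\}$. We claim that
\begin{equation}\label{eq:Vlow}
V_t/\sqrt\kappa\ge\max\big\{c,\ (1-o(1))\sqrt{2x\log p}\big\}/\sqrt n .
\end{equation}
The left side is nondecreasing in $t$. The first bound follows from Propositions~\ref{prop:margin} and~\ref{prop:post} at $t=1$. For the second, fix $0<y<y'<x$ and put $t'=\lfloor p^{y'}\rfloor\le t$. A random $t'$-set meets $T_y$ with probability $1-o(1)$, and $p/t'\gg n$. So Proposition~\ref{prop:margin} gives $V_{t'}/\sqrt{p/t'}\ge(1-o(1))\sqrt{2y\log p/n}$. Let $y$ increase to $x$.

\emph{Step 3: the iterates are effectively $p^{1-x}$-sparse.} Split $\eta$ at level $x$. Apply Proposition~\ref{prop:path} with $V=V_t$, $v=\eta^+$ and $\omega=\delta^{1/4}/\sqrt\kappa$. Let $u$ be any rescaled iterate that it covers. Then $\|u\|_1\le(1+o(1))\sqrt\kappa$ and $\ip{\zb}{u}\ge V_t$. Also $\|\zb\|_\infty\le C\sqrt{\log p/n}$. For $0<y<x$,
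\[
V_t\le\ip{\zb}{u}\le\sqrt{2y\log p/n}\,\|u\|_1+\|\zb\|_\infty\sqrt{|T_y|}\,\|u\|_2 .
\]
By~\eqref{eq:Vlow}, $\|u\|_2\gtrsim\sqrt{\kappa/|T_y|}$. Letting $y$ increase to $x$ gives
\begin{equation}\label{eq:sparse}
\|u\|_2^2\gtrsim\kappa\,p^{-(1-x)},\qquad\|u\|_1^2\lesssim p^{1-x}\|u\|_2^2 .
\end{equation}
For $x=0$, the same bounds follow from $\|u\|_2\ge V_t/\|\zb\|_2$.

\emph{Step 4: the correlation with $\eta$.} We show that
\begin{equation}\label{eq:conv}
\ip{\eta}{u}^2/\|u\|_2^2\lesssim p^{E(x)}+n^{-2}.
\end{equation}
By~\eqref{eq:sparse} and Proposition~\ref{prop:tails}, $\ip{\eta^-}{u}^2\le\|\eta^-\|_\infty^2\|u\|_1^2\lesssim p^{E(x)}\|u\|_2^2$. If $x\ge4r$, then $\|\eta^+\|_2^2\lesssim p^{E(x)}$ by~\eqref{eq:E}, and~\eqref{eq:conv} follows from Cauchy--Schwarz.

Suppose $x<4r$. Then $x=q$, $\kappa\approx p^{1-x}$ and $\|u\|_2\gtrsim1$. Write $Z=\one\mu^T+\Xi$. By~\eqref{eq:gordon} and a union bound, $\sigma_{\min}(\Xi^T)\ge\sqrt p/2$, and every set of $n$ columns of $\Xi$ has operator norm at most $C\sqrt{n\log p}$. Let $g=Z^Tw$ with $w\in\Delta_n$, so that $\|w\|_2\ge n^{-1/2}$. Since $n\|\mu\|_2^2=o(p)$,
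\[
N_t(g)\ge\|g\|_2/\sqrt t\ge c\sqrt\kappa\,\|w\|_2 .
\]
The $n$ largest entries of $g$ have Euclidean norm at most $C\sqrt{n\log p}\,\|w\|_2$. Hence every other entry is at most $C\sqrt{\log p}\,\|w\|_2$ in absolute value. As $|D(g)_j|\le|g_j|/N_t(g)$, we obtain, uniformly in $w$,
\[
\ip{\eta^+}{D(g)}^2\lesssim\frac{n\|\eta^+\|_2^2+\|\eta^+\|_1^2}{\kappa}\lesssim p^{x+2r-2\lambda}+p^{E(x)}\lesssim p^{E(x)} .
\]
The last step uses~\eqref{eq:E} and $x+(2\sqrt r-\sqrt x)^2\le4r<\alpha$. By Proposition~\ref{prop:path}(c), the same bound holds for $\ip{\eta^+}{\bar u}^2$. Finally, $|\ip{\eta^+}{u-\bar u}|\le6\omega\sqrt\kappa\,\|\zb\|_\infty\|\eta^+\|_\infty\lesssim1/n$. This proves~\eqref{eq:conv}.

\emph{Step 5: the test error.} We have $R_\mu(u)=\bar\Phi(\ip{\mu}{u}/\|u\|_2)$. Under the posterior, the argument of $\bar\Phi$ has mean $\ip{\eta}{u}/\|u\|_2$ and variance at most $\tau^2/n=o(1)$. If $E(q)>0$, then $x=q$, and~\eqref{eq:conv} with Chebyshev's inequality gives $R(u)\ge\exp(-p^{E(q)+o(1)})$. This completes (a).

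If $E(q)<0$, then $E(x)<0$ because $E(\alpha)<0$. So~\eqref{eq:conv} gives $R(u)\to1/2$. For $t=p$, Proposition~\ref{prop:path} covers all $m\ge1$. This proves (b).

A vector as in (c) satisfies $\|\beta\|_1^2\lesssim p^{1-\alpha}\|\beta\|_2^2$. This is all that Step 4 uses when $x=\alpha\ge4r$, so (c) follows in the same way.
\end{proof}

\section{Discussion}

Column subsampling changes the norm in which boosting maximizes the margin. In the models studied here, this one-parameter family of norms is rich enough to compete with the Bayes rule for every prior. The quantity $S_t$ explains why the best subsample size can be interior. A small $t$ admits weak-learners that are mostly noise, while a large $t$ concentrates the model on too few of them. In the rare and weak feature model, either mistake can raise the error from $\exp(-p^c)$ to $1/2$.

The results have limits. They concern the exponential loss, symmetric classes and one weak-learner per feature, so deeper trees are not covered. Because of its additive term, \eqref{eq:main2} is informative only when $\log(1/R^*)$ exceeds a constant times $\log^4p$. Our negative results for GBM cover small learning rates at all times and arbitrary steps for $np^{o(1)}$ iterations, but not long runs with large steps. It remains open whether drawing $t$ at random in each iteration removes the factor $\log p$ in~\eqref{eq:main2}.

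\end{document}
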